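# A short convergence proof for the active-set Euclidian trust-region method BETRA

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short, self-contained proof is given of the convergence theorem of Andretta, Birgin and Martínez for the method BETRA, applied to a $C^3$ function on a bounded box. One scaling inequality for the quadratic model yields first- and second-order stationarity together. Two conditions are placed on the optional improvement step of the method. They hold when that step is omitted or is carried out by the authors' extrapolation rule. Examples show that the theorem is false if either condition is dropped.

**Key words:** Bound-constrained optimization, active-set methods, trust regions, spectral projected gradient, second-order convergence.

## 1 Introduction

We consider the minimization of a smooth function on a bounded box. The method BETRA of Andretta, Birgin and Martínez [1] explores a face of the box with Euclidian trust-region steps. It takes spectral projected gradient (SPG) steps when it is close to the boundary of the face or decides to leave it.

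Theorem 2 of [1] asserts first-order stationarity, identification of a face under nondegeneracy, second-order stationarity away from the boundary of that face, and quadratic convergence when the reduced Hessian is positive definite. Its proof refers these tasks to different theories: the convergence of SPG steps [5, 6], the first- and second-order theory of trust regions [12, 13], an identification theorem [4], and the local theory of Newtonian trust-region methods [15].

Later papers contain direct analyses of related methods. The closest is that of Birgin, Grapiglia and Marcondes [3], who prove first-order complexity bounds for an active-set method with line searches. They show that each iteration either gives a quantified decrease or lowers the dimension of the face, and we organize the proof in the same way. For unconstrained trust-region methods, the concise analysis of Curtis, Lubberts and Robinson [10] treats gradient steps and eigenvector steps separately. Rieussec and Bastin [14] work with the maximum of a first-order and a second-order measure. Cartis, Gould and Toint (see [8]) measure stationarity by the largest decrease of a Taylor model in a ball. Gratton and Toint [11] combine that measure with the Cauchy and eigenvector estimates.

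In this paper we use the measure of [8], with one fixed radius. BETRA minimizes its model globally, so each trial step is at least as good as a shrunken copy of the vector that attains the measure. This gives one inequality, (5) below. Applied to the rejected steps, it bounds the radius from below. Applied to the accepted step, it bounds the decrease from below. No Cauchy point, eigenvector or multiplier of the subproblem appears. There is no case distinction on whether steplengths or radii tend to zero, and second-order stationarity needs no argument of its own. The only tools are Taylor's formula and compactness.

The other ingredients are classical, and we prove them in the few lines they need. They are the Armijo estimate, identification by strict complementarity [4, 7], and the capture of a descent sequence by a strict local minimizer [2]. Shrinking the minimizer of a model is also a familiar device for linear models [9].

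The statement in [1] needs a correction. After an inner step, the method may move to *any* point of the closed face at which the function is no larger. With that much freedom, both the first-order assertion and the convergence of the whole sequence can fail. We prove every assertion of the theorem under two conditions on this move. Condition (A) says that it does not undo a step truncated at the boundary, a requirement that is built into the method of [3]. Condition (B) is used only for quadratic convergence, for which it is also necessary.

Section 2 describes the inner algorithm and proves two decrease estimates. Section 3 states BETRA and proves the theorem. Section 4 verifies (A) and (B) for the extrapolation rule of [1] and gives the counterexamples. Section 5 contains final remarks.

## 2 Inner algorithm

Let $\Omega=\{x\in\mathbb R^n \mid \ell\le x\le u\}$, where $\ell<u$ are finite, and let $D$ be its diameter. Let $f$ be of class $C^3$ on a neighborhood of $\Omega$. We write $\|\cdot\|$ for the Euclidian norm, $P_C$ for the projection onto $C$, and
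$$g=\nabla f,\qquad H=\nabla^2 f,\qquad q_x(s)=g(x)^Ts+\tfrac12 s^TH(x)s .$$

An *open face* $F_I$ is obtained by fixing some variables at bounds, listed in $I$, and requiring $\ell_i<x_i<u_i$ for the other variables, which are called *free*. Its closure is $\bar F_I$ and its boundary is $\partial F_I=\bar F_I\setminus F_I$. The subspace spanned by the free coordinates is $S_I$.

The projected gradient is $g_P(x)=P_\Omega(x-g(x))-x$, and $x$ is *first-order stationary* if $g_P(x)=0$. For $x\in F_I$, setting the nonfree components of $g_P(x)$ to zero gives $g_I(x)$.

Put $a_i=x_i-\ell_i$ if $g_i(x)>0$, and $a_i=u_i-x_i$ otherwise. Then, for $\lambda>0$,
$$[P_\Omega(x-\lambda g(x))-x]_i=-\operatorname{sign}(g_i(x))\,\min\{\lambda|g_i(x)|,\,a_i\}. \tag{1}$$
In particular, $g_I(x)=0$ if and only if the free components of $g(x)$ vanish.

By Taylor's formula and compactness, there is $M>0$ such that
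$$f(x+ts)\le f(x)+t\,g(x)^Ts+Mt^2,\qquad f(x+s)\le f(x)+q_x(s)+M\|s\|^3 \tag{2}$$
whenever $x,\,x+s\in\Omega$ and $t\in[0,1]$.

We now restate the two procedures of [1]. The parameters $\alpha\in(0,\frac12)$, $0<\lambda_{\min}<\lambda_{\max}$ and $\Delta_{\min}>0$ are fixed.

**SPG procedure**

The data are $x\in F_I$ and $\lambda\in[\lambda_{\min},\lambda_{\max}]$. In the *global* version, $C=\Omega$ and $w=g_P(x)$. In the *inner* version, $C=\bar F_I$ and $w=g_I(x)$. The procedure is called only when $w\ne0$.

(a) Put $d=P_C(x-\lambda g(x))-x$, $\;p=-g(x)^Td$ and $t=1$.

(b) While $f(x+td)>f(x)-\alpha tp$, reject $t$ and replace it by a number in $[0.1t,\,0.5t]$.

(c) Return $y=x+td$.

**Trust-region procedure**

The data are $x\in F_I$, with $\operatorname{dist}(x,\partial F_I)\ge2\Delta_{\min}$, and any initial radius $\Delta\ge\Delta_{\min}$.

(a) Let $s$ be a global minimizer of $q_x$ on $\{s\in S_I\mid\|s\|\le\Delta\}$, and put $Pred=-q_x(s)$. If $Pred=0$, stop the algorithm at $x$.

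(b) If $x+s\notin F_I$, let $z$ be the point where the segment $[x,x+s]$ meets $\partial F_I$. If $f(z)<f(x)$, return $y=z$; this outcome is called *truncated*. If $f(z)\ge f(x)$, choose a new $\Delta\in[\Delta_{\min},\operatorname{dist}(x,\partial F_I))$ and go to (a).

(c) If $x+s\in F_I$, return $y=x+s$ provided that $f(x)-f(x+s)\ge0.1\,Pred$. Otherwise reject $s$, choose a new $\Delta\in[0.1\|s\|,\,0.9\|s\|]$ and go to (a).

**Inner Algorithm**

An iteration from $x^k\in F_I$, where $F_I$ is not a vertex, has three steps.

**Step 1.** If $\operatorname{dist}(x^k,\partial F_I)<2\Delta_{\min}$, stop when $g_I(x^k)=0$, and otherwise obtain $y^k$ from the inner SPG procedure.

**Step 2.** If $\operatorname{dist}(x^k,\partial F_I)\ge2\Delta_{\min}$, apply the trust-region procedure, which stops or returns $y^k$.

**Step 3.** *Improvement step* (Step 6 in [1]). Take any $x^{k+1}\in\bar F_I$ with $f(x^{k+1})\le f(y^k)$.

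**Lemma 1.** *The SPG procedure ends after finitely many trials. With $\theta=\min\{1,\lambda_{\min}\}\|w\|^2$,*
$$f(x)-f(y)\ge\alpha\,\theta\,\min\Big\{1,\frac{\theta}{20M}\Big\}.$$

*Proof.* If the variable $i$ is fixed in $C$, then $d_i=w_i=0$. For the other variables, (1) gives
$$-g_i(x)d_i=|g_i(x)|\min\{\lambda|g_i(x)|,a_i\}\ge\min\{1,\lambda\}\,w_i^2 .$$
Hence $p\ge\theta>0$. By (2), a rejected $t$ satisfies $(1-\alpha)tp<Mt^2$, so $t>\theta/(2M)$. The loop is therefore finite and ends with $t\ge\min\{1,\theta/(20M)\}$. The decrease is at least $\alpha tp$. $\square$

For the trust-region procedure, define
$$\chi_I(x)=D^{-2}\max\{-q_x(v)\mid v\in S_I,\ \|v\|\le D\}\ \ge0. \tag{3}$$
This function is continuous on $\Omega$, because the maximum is taken over a fixed compact set. A quadratic attains its minimum over a ball at the center if and only if its gradient vanishes there and its Hessian is positive semidefinite. Thus
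$$\chi_I(x)=0\iff \text{the free components of } g(x) \text{ vanish and } H(x) \text{ is positive semidefinite on } S_I. \tag{4}$$
The radius plays no role in this equivalence, so $Pred=0$ if and only if $\chi_I(x)=0$.

**Lemma 2.** *Suppose that $\chi=\chi_I(x)>0$. After finitely many trials, the trust-region procedure returns a point $y$ with $f(y)<f(x)$. Unless the outcome is truncated,*
$$f(x)-f(y)\ge0.1\,\chi\rho^2,\qquad\text{where }\ \rho=\min\Big\{\Delta_{\min},\frac{\chi}{20M}\Big\}.$$

*Proof.* Let $v$ attain the maximum in (3). Then $g(x)^Tv\le0$, since otherwise $-v$ would be better. Hence $q_x(tv)\le t^2q_x(v)$ for $t\in[0,1]$. Comparing a trial step with $(r/D)v$, we get
$$Pred\ge\chi r^2\qquad\text{for all } 0\le r\le\min\{\Delta,D\}. \tag{5}$$
By (2), a step $s$ rejected in (c) satisfies
$$0.9\,Pred<M\|s\|^3. \tag{6}$$
Since $x+s\in\Omega$, we may take $r=\|s\|$ in (5), and we obtain $\|s\|>\chi/(2M)$. So the radius never falls below $\rho$.

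Step (b) resets the radius at most once, because afterwards all trial points lie in $F_I$. Each rejection multiplies the radius by at most $0.9$. The loop is therefore finite. Since $\rho\le\Delta_{\min}\le D$, we may apply (5) with $r=\rho$ to a step accepted in (c), and this gives the estimate. $\square$

## 3 Algorithm BETRA

Fix $\eta\in(0,1)$ and $x^0\in\Omega$. Iteration $k$ uses a parameter $\lambda^k\in[\lambda_{\min},\lambda_{\max}]$ in the SPG procedure. In [1] this is a safeguarded spectral steplength, but any value in the interval will do here.

**Algorithm BETRA**

**Step 1.** Let $F_I$ be the open face containing $x^k$. Stop if $F_I$ is a vertex and $g_P(x^k)=0$.

**Step 2.** If
$$\|g_I(x^k)\|\ge\eta\,\|g_P(x^k)\|, \tag{7}$$
perform one iteration of the Inner Algorithm. It either stops BETRA at $x^k$ or produces $x^{k+1}$.

**Step 3.** If (7) fails, let $x^{k+1}$ be the point returned by the global SPG procedure.

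As usual, a stationary point $x$ is *nondegenerate* if $g_i(x)\ne0$ whenever $x_i\in\{\ell_i,u_i\}$. The two conditions on the improvement step are the following. The second refers to a given limit point $x^*$.

**(A)** If an iteration from $x^k\in F_I$ is truncated, then $x^{k+1}\in\partial F_I$.

**(B)** $x^{k+1}-y^k\to0$ along every subsequence of inner iterations on which $x^k\to x^*$.

**Remark.** Both conditions are trivially true if $x^{k+1}=y^k$. Section 4 shows that they hold for the extrapolation rule of [1], and that neither can be omitted.

**Theorem 1.** *Every iteration of BETRA is well defined.*

1. *If BETRA stops at $x^k\in F_I$, then $g_P(x^k)=0$. If also $\operatorname{dist}(x^k,\partial F_I)>2\Delta_{\min}$, then $H(x^k)$ is positive semidefinite on $S_I$.*

2. *Suppose that BETRA generates an infinite sequence and that (A) holds.*

   (a) *Some limit point is first-order stationary.*

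   (b) *If the stationary limit points are all nondegenerate, then one open face $F_I$ contains $x^k$ for all large $k$.*

   (c) *Suppose that $x^k\in F_I$ for all large $k$, and let $x^*$ be a limit point with $\operatorname{dist}(x^*,\partial F_I)>2\Delta_{\min}$. Then $g_P(x^*)=0$ and $H(x^*)$ is positive semidefinite on $S_I$.*

   (d) *If, in (c), $H(x^*)$ is positive definite on $S_I$, then the whole sequence converges quadratically to $x^*$ if and only if (B) holds.*

*Proof.* By Lemmas 1 and 2, the iterations are well defined and $f(x^k)$ decreases.

*Part 1.* A stop at a vertex needs no proof. At any other stop, (7) holds and $g_I(x^k)=0$, so $g_P(x^k)=0$. Far from the boundary, a stop means that $\chi_I(x^k)=0$, and (4) applies.

*Part 2.* We first show:

> $(*)$ If $x^k\to x^*$ along a subsequence of nontruncated iterations, then $g_P(x^*)=0$. If these are trust-region iterations in $F_I$, then also $\chi_I(x^*)=0$.

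We may assume that the face and the procedure are the same along the subsequence. Since $f$ is bounded below on $\Omega$, we have $f(x^k)-f(x^{k+1})\to0$. For global SPG iterations, Lemma 1 gives $g_P(x^k)\to0$. For inner SPG iterations, it gives $g_I(x^k)\to0$. For trust-region iterations, Lemma 2 gives $\chi_I(x^*)=0$, and so $g_I(x^k)\to0$ by (4) and (1). In the last two cases, (7) yields $g_P(x^k)\to0$. As $g_P$ is continuous, $(*)$ follows.

(a) By (A), a truncated iteration lowers the dimension of the face. So infinitely many iterations are not truncated, and $(*)$ applies to a convergent subsequence of them.

(b) Suppose that there are infinitely many global SPG iterations. A subsequence of their starting points converges to some $x^*$, which is stationary by $(*)$ and hence nondegenerate.

Let $x\in\Omega$ be close enough to $x^*$. If $x_i=\ell_i$, then $x_i^*=\ell_i$, so $g_i(x^*)>0$. Hence $g_i(x)>0$ and, by (1), $[g_P(x)]_i=0$. Upper bounds are treated in the same way. Thus $g_P(x)$ has only free components, and (7) holds at every iterate near $x^*$. This is a contradiction.

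So all late iterations are inner ones. Each keeps the face or lowers its dimension, and the face is eventually constant.

(c) When (7) fails, some nonfree component of $g_P(x^k)$ is nonzero. By (1), the global SPG step then changes the face. By (A), so does a truncated iteration. Neither can occur for large $k$. The late iterations that start near $x^*$ are therefore nontruncated trust-region iterations, and the assertion follows from $(*)$ and (4).

(d) We discard the early iterates and the nonfree variables, so that $g$ and $H$ denote the reduced gradient and Hessian, and $g(x^*)=0$. Put $e_k=\|x^k-x^*\|$. Choose a ball $U\subset F_I$ centered at $x^*$ on which the eigenvalues of $H$ lie in an interval $[\mu,L]$ with $\mu>0$. Then
$$\tfrac\mu2\|x-x^*\|^2\le f(x)-f(x^*)\le\tfrac L2\|x-x^*\|^2\qquad\text{for all } x\in U. \tag{8}$$

If $e_k$ is small, the Newton step $s=-H(x^k)^{-1}g(x^k)$ satisfies $\|s\|\le Le_k/\mu<\Delta_{\min}$. It is then the first trial step, and $x^k+s\in F_I$. Since $Pred\ge\mu\|s\|^2/2$, inequality (6) fails for small $e_k$, so $s$ is accepted. By Taylor's formula for $g$, there is a constant $c>0$ such that
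$$\|y^k-x^*\|\le\mu^{-1}\|g(x^*)-g(x^k)-H(x^k)(x^*-x^k)\|\le c\,e_k^2. \tag{9}$$

If the whole sequence converges to $x^*$, then $y^k\to x^*$ by (9), and (B) holds.

Conversely, assume (B). By (9), $x^{k+1}\to x^*$ along every subsequence on which $e_k\to0$. So there are $k_0$ and $\varepsilon>0$ such that, whenever $k\ge k_0$ and $e_k\le\varepsilon$, inequality (9) holds and $y^k,x^{k+1}\in U$. For these $k$, (8) and $f(x^{k+1})\le f(y^k)$ give
$$e_{k+1}\le\sqrt{L/\mu}\;\|y^k-x^*\|\le c'e_k^2,\qquad c'=c\sqrt{L/\mu}.$$
Reduce $\varepsilon$ so that $c'\varepsilon\le\frac12$. Since $x^*$ is a limit point, $e_k\le\varepsilon$ for some $k\ge k_0$. By induction, $e_{k+1}\le c'e_k^2\le e_k/2$ from that index on. $\square$

## 4 The conditions on the improvement step

Nothing in this section is used in the proof of Theorem 1.

The improvement step in Section 4 of [1] is the extrapolation of [5], which produces a point of the form
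$$x^{k+1}=P_{\bar F_I}\big(x^k+t(y^k-x^k)\big),\qquad t\ge1 .$$
A variable that has reached a bound at $y^k$ remains there, so (A) holds.

After a trust-region step $s$, extrapolation is attempted only if
$$s^Tg(x^k+s)<0.5\,s^Tg(x^k).$$
In the situation of Theorem 1(d), with $x^k$ near $x^*$, the step $s$ is the Newton step. The left-hand side is then $O(\|s\|^3)$, while the right-hand side is at most $-\mu\|s\|^2/2$. So the test fails near $x^*$, which gives $x^{k+1}=y^k$, and (B) holds.

The following two runs obey all the rules of the algorithm as defined in Sections 2 and 3 of [1]. In both, $\Delta_{\min}=0.1$ and all iterates are interior to $\Omega$, so (7) always holds.

**Example 1.** *Without (A), there may be no stationary limit point.* Let $\Omega=[-1,1]^2$ and consider the $C^3$ function
$$f(x)=x_1+\Big(1+\frac{x_2}{2}\Big)\max\{0,-x_1\}^4 .$$
Start every iteration with $\Delta=2$. At $x^k=(t,t)$, with $0<t\le\frac12$, the model is $q_{x^k}(s)=s_1$, so the trial step is $(-2,0)$. It is truncated at $y^k=(-1,t)$, where
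$$f(y^k)=t/2<t=f(x^k).$$
The improvement step may choose $x^{k+1}=(t/2,t/2)$, since $f(x^{k+1})=t/2$. Starting from $(\frac12,\frac12)$, this run converges to the origin, where $g_P=(-1,0)\neq0$.

**Example 2.** *Without (B), the sequence may fail to converge.* Let $\Omega=[-2,2]$ and $f(x)=(x^2-1)^2$. Near $\pm1$, as in the proof of (d), the trust-region procedure returns the Newton point
$$N(x)=\frac{2x^3}{3x^2-1}.$$
This function is odd, and $1<N(x)<x$ for $x>1$. Take $x^0$ slightly larger than $1$ and choose $x^{k+1}=-y^k$, which is allowed because $f$ is even. Then $|x^k|$ decreases strictly to $1$ and the signs alternate.

No step is truncated, so (A) holds. The limit points $\pm1$ are nondegenerate and far from the boundary, and $f''(\pm1)=8$. Nevertheless, the sequence does not converge.

## 5 Conclusions

Under condition (A), the stationarity and identification properties of BETRA follow from two estimates on a single iteration. One is the Armijo bound. The other comes from inequality (5), which covers gradient and curvature at once. Quadratic convergence then follows from Newton's estimate, exactly when (B) holds.

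The argument relies on two features of the method: the subproblems are solved globally with the exact Hessian, and every trust-region iteration starts with a radius of at least $\Delta_{\min}$. The spectral formula for $\lambda^k$ and the rule that updates the radius between iterations are not used. Like the theorem of [1], the result concerns the exact algorithm and does not account for the tolerances of its computer implementation.
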